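# A Short Proof of Local Biquadratic Convergence of a Two-Step Newton Algorithm for the Weighted Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local fourth-order convergence theorem of Liu, Liu and Zhang for their two-step smoothing Newton algorithm for the weighted complementarity problem. As in their theorem, the iterates approach a solution at which every generalized Jacobian of the reformulated system is nonsingular, and the derivative of the problem mapping is Lipschitz continuous near that solution. The proof applies one elementary inequality three times. It does not need their monotonicity assumption or the Lipschitz continuity of the Jacobian of the reformulated system. A separate example, with zero weight and a continuously differentiable mapping, shows that the other hypotheses do not force the limit of the iterates to be a solution.

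**Keywords:** weighted complementarity problem; two-step Newton method; local biquadratic convergence; inexact Newton step

**MSC:** 65K05; 90C33

## 1. Introduction

Let $G:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ be continuously differentiable and let $w\in\mathbb R^n_+$. The weighted complementarity problem (WCP), which goes back to Potra [1], asks for $(x,y,u)$ such that

$$x\ge 0,\qquad y\ge 0,\qquad x_iy_i=w_i\ \ (i=1,\dots,n),\qquad G(x,y,u)=0. \tag{1}$$

Smoothing Newton methods replace (1) by a square system $F(z)=0$. Following Qi, Sun and Zhou [2], the smoothing parameter is treated as an unknown and is kept positive by perturbing the Newton equation. For the WCP, Tang, Zhou and Zhang [3] and Liu and Zhang [4] reach cubic local convergence by adding a second step. Liu, Liu and Zhang [5] evaluate a new Jacobian for the second step and obtain order four. Their main result, [5, Theorem 6], is the subject of this paper.

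The argument in [5] calls on that paper's nonsingularity and global convergence theorems, a proposition of Qi and Sun [6], and strong semismoothness. It estimates the intermediate point, its residual and the second direction. These estimates give a quadratic bound, which shows that the full step is accepted. The second step is then analyzed again to reach order four. Our contributions are the following.

- We prove the theorem from a single inequality, valid for an arbitrary step $d$ from a point near the solution. The two Newton directions give order four at once, and the choice $d=0$ shows that the full step is accepted. No result of [5] and no theorem on semismooth mappings is used.
- We keep three hypotheses of [5]: $z^*$ is a solution approached by the iterates, all elements of $\partial F(z^*)$ are nonsingular, and $G'$ is Lipschitz continuous near the solution. We drop the other two, namely [5, Assumption 1] and the Lipschitz continuity of $F'$.
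- The proof in [5] starts from the fact that $z^*$ is a solution, which is asserted in [5, Theorem 5]. We show by an example that this assertion is false as stated, so it has to be a hypothesis of the local theorem. The example plays no part in our proof.

The ingredients are classical. Measuring a step by its linearized residual is the viewpoint of Dembo, Eisenstat and Steihaug [7]. Lemma 1 below is an inexact form of the standard nonsmooth Newton estimate; see [6], and see [8, Theorem 2.9 and Corollary 2.10] for the exact step and the accompanying error bound. The remainder estimate in its proof is a special case of the strong semismoothness of Fischer–Burmeister functions [9], which we verify directly. That orders multiply when iterations are composed is found in Traub [10]. The simplification lies in drawing every step of the theorem from one estimate.

Section 2 proves the inequality and Section 3 recalls the algorithm. Section 4 proves the local convergence theorem. Section 5 gives the example, and Section 6 concludes.

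## 2. Preliminaries

Norms are Euclidean. For $z=(\xi,x,y,u)\in\mathbb R\times\mathbb R^{2n+m}$, define as in [5]

$$F(z)=\begin{pmatrix}\xi\\ \big(\varphi_{w_i}(\xi,x_i,y_i)\big)_{i=1}^n\\ G(x,y,u)\end{pmatrix},\qquad \varphi_{w_i}(\xi,x_i,y_i)=\sqrt{x_i^2+y_i^2+2w_i+4\xi^2}-x_i-y_i. \tag{2}$$

The mapping $F$ is locally Lipschitz continuous, and it is continuously differentiable where $\xi>0$. We have $F(z)=0$ exactly when $\xi=0$ and $(x,y,u)$ solves (1). By definition, Clarke's generalized Jacobian $\partial F(z^*)$ contains every limit of Jacobians $F'(v^j)$ with $v^j\to z^*$. We use nothing else about it.

**Assumption A.** *The point $z^*=(0,x^*,y^*,u^*)$ satisfies $F(z^*)=0$, every $D\in\partial F(z^*)$ is nonsingular, and $G'$ is Lipschitz continuous near $(x^*,y^*,u^*)$.*

**Lemma 1.** *Under Assumption A, there are $r>0$ and $C\ge1$ with the following property. If $v$ has positive first coordinate and $\|v-z^*\|\le r$, then $F'(v)$ is nonsingular, $\|F(v)\|\le C\|v-z^*\|$, and*

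$$\|v+d-z^*\|\le C\big(\|F(v)+F'(v)d\|+\|v-z^*\|^2\big)\qquad\text{for every }d. \tag{3}$$

**Proof of Lemma 1.** Consider points $v$ near $z^*$ with positive first coordinate. Since $F$ is locally Lipschitz, $\|F(v)\|=O(\|v-z^*\|)$ and $F'(v)$ is bounded. Moreover, $F'(v)^{-1}$ exists and is bounded. Otherwise, there would be $v^j\to z^*$ and unit vectors $p^j$ with $F'(v^j)p^j\to0$, and a subsequence would yield $D\in\partial F(z^*)$ and a unit vector $p$ with $Dp=0$.

Next, the remainder $E(v)=F(v)-F'(v)(v-z^*)$ is $O(\|v-z^*\|^2)$. For a component of $F$ whose gradient is Lipschitz near $z^*$, this is Taylor's formula. The only other components are the $\varphi_{w_i}$ with $w_i=x_i^*=y_i^*=0$. Each of these is positively homogeneous of degree one in $v-z^*$, so its remainder is zero by Euler's identity.

Now (3) follows from

$$v+d-z^*=F'(v)^{-1}\big(F(v)+F'(v)d-E(v)\big).\qquad\square$$

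## 3. Description of the Method

We restate the algorithm of [5]. The stopping test is omitted, because convergence rates concern the infinite sequence.

**Algorithm 1.** Choose $c,l,\rho,\gamma,\sigma_1,\sigma_2\in(0,1)$ and $\kappa\ge0$ with $\gamma+\gamma\kappa+\kappa c<1$. Choose a summable sequence $\eta_k\ge0$ and a point $z^0$ with $\xi_0>0$. Put $h=(\gamma,0,0,0)^T$. Given $z^k=(\xi_k,x^k,y^k,u^k)$, proceed as follows.

**Step 1.** With $\chi_k=\min\{1,\xi_k^4\}$, compute $d_1^k$, $s^k=z^k+d_1^k$, $d_2^k$ and $t^k=s^k+d_2^k$ from

$$F(z^k)+F'(z^k)d_1^k=\chi_kh,\qquad F(s^k)+F'(s^k)d_2^k=\chi_kh. \tag{4}$$

**Step 2.** If $\|F(t^k)\|\le l\|F(z^k)\|$, accept the full step: set $d^k=d_1^k+d_2^k$, $\beta_k=1$ and $z^{k+1}=t^k$, and skip Step 3.

**Step 3.** Put $d(\tau)=d_1^k+d_2^k$ if $\|F(s^k)\|\le c\|F(z^k)\|$ and $\|F'(z^k)F'(s^k)^{-1}\|\le\kappa$. Otherwise, put $d(\tau)=d_1^k+\tau d_2^k$. Let $\beta_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with

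$$\|F(z^k+\tau d(\tau))\|^2\le(1+\eta_k)\|F(z^k)\|^2-\sigma_1\tau^2\|d(\tau)\|^2-\sigma_2\tau^2\|F(z^k)\|^2. \tag{5}$$

Set $d^k=d(\beta_k)$ and $z^{k+1}=z^k+\beta_kd^k$.

**Remark 1.** By the first rows of (4), both $s^k$ and $t^k$ have first coordinate $\gamma\chi_k$. Hence $\xi_{k+1}=(1-\beta_k)\xi_k+\beta_k\gamma\chi_k$. By induction, all of $z^k$, $s^k$ and $t^k$ have positive first coordinate.

## 4. Local Convergence

The following theorem contains [5, Theorem 6].

**Theorem 1.** *Under Assumption A, there are $\varepsilon,K>0$ with the following property. Suppose that an iterate of Algorithm 1 satisfies $\|z^{k_0}-z^*\|\le\varepsilon$, as happens whenever $z^*$ is an accumulation point of the iterates. Then, for all $k\ge k_0$, the systems (4) are uniquely solvable, $d^k=d_1^k+d_2^k$, $\beta_k=1$, and*

$$\|z^{k+1}-z^*\|\le K\|z^k-z^*\|^4,\qquad \|F(z^{k+1})\|\le K\|F(z^k)\|^4.$$

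*Moreover, $z^k\to z^*$.*

**Proof of Theorem 1.** Take $r$ and $C$ from Lemma 1 and put $\varepsilon=\min\{r,\,l/(10C^5)\}$. Suppose that $e=\|z^k-z^*\|\le\varepsilon$. The right-hand side in (4) has norm $\gamma\chi_k\le\xi_k^4\le e^4$. Apply (3) with $(v,d)$ equal to $(z^k,d_1^k)$, $(s^k,d_2^k)$ and $(z^k,0)$, in this order:

$$
\begin{aligned}
\|s^k-z^*\|&\le C(e^4+e^2)\le 2Ce^2\le e,\\
\|t^k-z^*\|&\le C(e^4+4C^2e^4)\le 5C^3e^4\le e/2,\\
e&\le C\|F(z^k)\|+Ce^2\le C\|F(z^k)\|+e/2.
\end{aligned}
$$

The first two lines show that Lemma 1 does apply at $s^k$ and at $t^k$. The third gives $e\le2C\|F(z^k)\|$. Therefore,

$$\|F(t^k)\|\le5C^4e^4\le10C^5e^3\|F(z^k)\|\le l\|F(z^k)\|,$$

and Step 2 accepts $z^{k+1}=t^k$. Since $\|z^{k+1}-z^*\|\le e/2$, the argument repeats at every later iteration, and $z^k\to z^*$. Finally, $\|z^{k+1}-z^*\|\le5C^3e^4$ and $\|F(z^{k+1})\|\le5C^4(2C\|F(z^k)\|)^4$, so $K=80C^8$ serves for both estimates. $\square$

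**Remark 2.** If $w_i=x_i^*=y_i^*=0$ for some $i$, then $F'$ has no limit at $z^*$. The Lipschitz condition on $F'$ in [5] thus excludes degenerate solutions, whereas Theorem 1 allows them.

## 5. A Counterexample to Global Convergence

Assumption 1 of [5] requires that $G'_y$ have rank $m$ and that $\langle\Delta x,\Delta y\rangle\ge0$ for every $(\Delta x,\Delta y,\Delta u)$ in the kernel of $G'$. Under this assumption, [5, Theorem 5] asserts that the iterates converge to a solution. We show that their limit can fail to be a solution even when all other hypotheses of [5, Theorem 6] hold there. Thus the condition $F(z^*)=0$ cannot be removed from the local theorem.

**Theorem 2.** *Let $n=m=1$, $w=0$ and $\rho=1/2$, and fix any admissible $c,l,\gamma,\kappa,\sigma_1,\sigma_2$. There are a $C^1$ mapping $G$, a summable sequence $\{\eta_k\}$ and a starting point such that:*

1. *Problem (1) is solvable and [5, Assumption 1] holds.*
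2. *The iterates converge to a point $\bar z$, near which $F$ is infinitely differentiable, and $F'(\bar z)$ is nonsingular.*
3. *$F(\bar z)\ne0$, and the full step is never accepted.*

**Proof of Theorem 2.** Let $G(x,y,u)=(y-f(x),u)$, where $f$ is a nondecreasing $C^1$ function with $f(1)=-1$ and $f(x)=x-1$ for $x\ge3/2$. Statement 1 holds for every such $f$: a solution is given by $y=u=0$ and a zero $x\in(1,3/2)$ of $f$.

We start with $u=0$. This coordinate stays zero and is omitted below. Write $\varphi=\varphi_0$. The determinant of $F'$ is $\varphi_x+f'\varphi_y$, which is negative when $\xi>0$, so (4) is uniquely solvable. Near $\bar z=(0,2,0)$ the mapping $F$ is smooth, with $\det F'(\bar z)=-1$ and $F(\bar z)=(0,0,-1)$. We choose $f$ so that the iterates stay on the plane $x=2$ and tend to $\bar z$.

*(a) One iteration.* Let $z=(\xi,2,y)$ with $\xi>0$, and let $\theta=\sqrt{y^2+4\xi^2}$ be small. The $O$-constants below are independent of $z$, $f$ and $\{\eta_k\}$. By Euler's identity, the $\varphi$-row of a Newton system at $v$ reads $\nabla\varphi(v)^T(v+d)=0$. Hence the first system in (4) gives $s=z+d_1=(\gamma\xi^4,1+q,q)$, where

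$$q=\frac{4\gamma\xi^5+2-\sqrt{4+\theta^2}}{2\sqrt{4+\theta^2}-2-y}=-\frac{\theta^2}{8}+O(\theta^3)<0.$$

Let $\beta$ be the power of $1/2$ in $(\sqrt\theta/2,\sqrt\theta\,]$. Put $d_2=(0,(1-q)/\beta,b-q)$, where $b$ is determined by $\nabla\varphi(s)^T(s+d_2)=0$. Since $\nabla\varphi(s)=(O(\theta^4),O(\theta^4),-1+O(\theta^2))$, we have $b=O(\theta^3)$. This $d_2$ solves the second system in (4) provided that

$$f(1+q)=-1-q^2,\qquad f'(1+q)=a:=\frac{\beta(1+q^2+b)}{1-q}. \tag{6}$$

For $0<\tau\le1$, the point $z(\tau)=z+\tau d_1+\tau^2d_2$ equals

$$\Big((1-\tau)\xi+\tau\gamma\xi^4,\ \ 2+\tau(1-q)\big(\tfrac{\tau}{\beta}-1\big),\ \ (1-\tau)y+O(\tau\theta^2)\Big). \tag{7}$$

In particular, $z(\beta)$ again has $x=2$.

*(b) Choice of $f$.* Take $z^0=(\xi_0,2,0)$ with $\xi_0$ small, and define $z^{k+1}=z^k(\beta_k)$ by the formulas in (a). This recursion does not involve $f$. By (7),

$$\theta_{k+1}=\theta_k\big(1-\beta_k+O(\beta_k\theta_k)\big)\le\theta_k(1-\beta_k/2).$$

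Thus $\sqrt{\theta_k}-\sqrt{\theta_{k+1}}\ge\theta_k/8$, so $\sum\theta_k<\infty$ and $z^k\to\bar z$. Also,

$$q_{k+1}-q_k\ge\beta_k\theta_k^2/16+O(\theta_k^3)>0,$$

so $q_k$ increases strictly to $0$.

On $[1+q_k,1+q_{k+1}]$, condition (6) prescribes the end values $a_k,a_{k+1}>0$ of $f'$ and its mean value $\mu_k=-q_k-q_{k+1}>0$. Choose a continuous positive $f'$ with these data and with $f'\le\max\{a_k,a_{k+1},2\mu_k\}$. A constant joined to the end values by two narrow linear ramps will do. Because $a_k,\mu_k\to0$, this defines a $C^1$ function on $[1+q_0,1]$ that satisfies (6) for all $k$, with $f(1)=-1$ and $f'(1)=0$. Extend it to a nondecreasing $C^1$ function on $\mathbb R$ that equals $x-1$ for $x\ge3/2$.

*(c) The algorithm generates this sequence.* Fix $k$ and drop the index. We have $\|F(z)\|=1+O(\theta)$ and $\|F(s)\|\ge1+q+q^2>c\|F(z)\|$. The trial points in Step 3 are therefore the points $z(\tau)$.

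At $\tau=\beta$, we have $\|F(z(\beta))\|^2=1+O(\theta)$, and both subtracted terms in (5) are $O(\theta)$. Hence (5) holds if we set $\eta_k=A\theta_k$ with a sufficiently large constant $A$, independent of $\xi_0$. This sequence is summable.

For $2\beta\le\tau\le1$, the $x$-coordinate in (7) is at least $2+2\beta$. The $G$-component of $F$ then gives

$$\|F(z(\tau))\|\ge1+\sqrt\theta-O(\theta)>\sqrt{1+A\theta}\,\|F(z)\|,$$

once $\xi_0$ is small enough. So (5) fails for these $\tau$. Taking $\tau=1$ shows that the test in Step 2 fails as well. The algorithm therefore moves from $z^k$ to $z^k(\beta_k)$, as required. $\square$

## 6. Conclusions

Near a solution with nonsingular generalized Jacobians and locally Lipschitz $G'$, the biquadratic convergence of the algorithm in [5] follows from three applications of inequality (3). The line search, the monotonicity of the problem and the Lipschitz continuity of $F'$ play no role. The theorem is local: under the assumptions of [5], the iterates can converge to a point that does not solve the WCP.
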